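# Varifold distances on embedded trees: exact bandwidth range, sharp error and stability to noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentiation tree can be estimated by comparing the curves that lead from its root to the observed cells. Maignant, Conrad and von Tycowicz showed that the squared varifold distance between such curves is asymptotically additive along the tree, under three geometric assumptions and for comparable spatial and angular bandwidths $\sigma_x\asymp\sigma_t\to0$. In this article, we remove the three assumptions and determine the admissible bandwidths exactly. Additivity holds for all smooth trees if and only if $\sigma_x\to0$ and $\sigma_x=O(\sigma_t)$, and an analogous criterion holds in each class $C^{1,\alpha}$. We then identify the approximating tree metric, a curvature-weighted length, and prove matching non-asymptotic upper and lower bounds on the error. The upper bound is uniform over all points of the tree and allows each curve to be perturbed separately. Finally, we deduce exact recovery of the tree, and show that on suitably curved trees the spatial bandwidth need not be small at all.

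## 1 Introduction

Single-cell RNA sequencing places each cell of a population at a point in a space of gene expression levels, and RNA velocity attaches a direction of motion to that point [4]. Following these directions backward yields one curve per cell. If the cells differentiate from a common state, the curves approximately trace out a rooted tree. We study when, and how accurately, a kernel distance between the curves reveals this tree.

### 1.1 Tree inference from curves

The method VeloTree of Maignant, Conrad and von Tycowicz [1] compares two cells through the squared varifold distance $\Delta_{ij}$ between their curves [3], and passes the result to a distance-based algorithm [5]. Its theoretical guarantee [1, Proposition 1], first obtained in [2], concerns curves lying exactly on a smoothly embedded tree. It states that if $i=i_1,\dots,i_N=j$ is a path of the tree, then

$$\Delta_{ij}\sim S_{ij}:=\sum_{k=1}^{N-1}\Delta_{i_ki_{k+1}}\tag{1}$$

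as $\sigma_x,\sigma_t\to0$ with $\sigma_x\asymp\sigma_t$. Three assumptions are made: monotonicity of distances between consecutive edges, monotonicity of angles between sibling edges, and a lower bound on how fast branches turn. To our knowledge, this is the best guarantee available. It comes with no error bound and does not cover perturbed curves.

### 1.2 Kernel integrals at small scales

Expanding a Gaussian integral along a tangent space is a standard technique in manifold learning [6]. It has been carried out near boundaries and intersections [7], and near junctions of curves with distinct tangents [8]. A related nonlocal energy of curves is known to converge to length [9]. For a fixed kernel, varifold norms are continuous under deformations [10], and their first variation involves no derivative of the deformation [11]. We use both the tangent expansion and the integration by parts behind the latter fact. The difficulty here is that two bandwidths vary independently, while branches may be tangent to any order.

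### 1.3 Our results

Theorem 1 proves (1) without the three assumptions and gives a necessary and sufficient condition on the bandwidths. Theorem 2 compares $\Delta$ with an explicit tree metric at fixed bandwidths and in the presence of noise. Its noiseless error term is optimal, up to constants, for every tree it covers. Theorem 3 determines the admissible bandwidths for each individual $C^3$ tree with nowhere vanishing curvature. This includes large values of $\sigma_x$, which the tuning rule of [1, Section 3.5] favors.

### 1.4 Organization of the article

Section 2 fixes the notation. Section 3 states the results and derives them from five lemmas, which are proved in Appendix A. Section 4 works out examples and explicit rates.

## 2 Background

### 2.1 Varifold distance between curves

Following [3], a Lipschitz curve $\gamma$ in $\mathbb R^d$ with $\gamma'\neq0$ almost everywhere is represented by $\mu_\gamma=\int\delta_{(\gamma,\gamma'/|\gamma'|)}|\gamma'|\,ds$. The varifold norm $\|\cdot\|$ comes from the inner product

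$$\langle\delta_{(x,t)},\delta_{(x',t')}\rangle=e^{-|x-x'|^2/\sigma_x^2}\,e^{-|t-t'|^2/\sigma_t^2}.$$

An *arc* is an injective $C^1$ map $x:[0,L]\to\mathbb R^d$ with unit tangent $t=x'$. We call $\Gamma=(x/\sigma_x,\,t/\sigma_t)$ its *lift*. With $g(z)=e^{-|z|^2}$, two arcs $e,f$ satisfy

$$\langle\mu_e,\mu_f\rangle=\iint g\big(\Gamma_e(s)-\Gamma_f(u)\big)\,ds\,du.$$

This quantity is positive, and it decreases when passing to subarcs.

Let $F$ be an injective $C^1$ map on a compact interval, with nowhere vanishing derivative. There is $m>0$ such that

$$|F(s)-F(u)|\ge m|s-u|,\qquad |z-F(u)|\ge\tfrac m2|u-u_0|,\tag{2}$$

where $z$ is arbitrary and $F(u_0)$ is a point of the image nearest to $z$. The first inequality holds because $|F(s)-F(u)|/|s-u|$ extends to a positive continuous function on the closed square. It implies the second, since $|F(u)-F(u_0)|\le2|z-F(u)|$.

### 2.2 Additive dissimilarities on a tree

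Let $T$ be a finite rooted tree embedded in $\mathbb R^d$, $d\ge2$. Each edge $e$ is an arc $x_e:[0,L_e]\to\mathbb R^d$ oriented away from the root, and two edges meet only at a common node. Corners at nodes are allowed. For points $p,q\in T$, not necessarily nodes, $[p,q]$ is the path between them and $\ell(p,q)$ is its length. The *root path* $\gamma_p$ runs from the root to $p$, and

$$\Delta(p,q)=\|\mu_{\gamma_p}-\mu_{\gamma_q}\|^2.$$

As in [1], cancelling the common part of two root paths and expanding gives, with $J_e=e\cap[p,q]$,

$$\Delta(p,q)=\sum_e\|\mu_{J_e}\|^2+\sum_{e\ne f}\pm\langle\mu_{J_e},\mu_{J_f}\rangle.\tag{3}$$

For two nodes $i,j$, the first sum is $S_{ij}$.

We also need a converse. Call a symmetric function $D'$ on pairs of points, or on pairs of nodes, *additive* if $D'(p,q)=D'(p,z)+D'(z,q)$ for $z\in[p,q]$. Let $J=[p,p']$ and $J'=[q,q']$ be subarcs of edges, oriented away from the root, with disjoint interiors. By polarization,

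$$2\langle\mu_J,\mu_{J'}\rangle=\Delta(p,q')+\Delta(p',q)-\Delta(p,q)-\Delta(p',q').$$

The same combination vanishes for an additive $D'$, because $q$ and $q'$ lie on the same side of $J$. Hence, for any additive $D'$ defined at these four points,

$$\langle\mu_J,\mu_{J'}\rangle\le2\sup|\Delta-D'|.\tag{4}$$

## 3 Theoretical guarantees

### 3.1 Assumptions

We say that $T$ is of class $C^{1,\alpha}$ or $C^3$ if each closed edge is, with the convention $C^{1,0}=C^1$. Theorem 1 requires nothing beyond such regularity.

Removing the assumptions of [1] matters even for very smooth trees. Let $e,f$ be sibling edges leaving a node other than the root. Assumptions 2 and 3 of [1] give, for some $a<2$ and all small $s$,

$$s^a\le|t_e(s)-t_f(0)|\le|t_e(s)-t_f(s)|.$$

If the root paths are $C^3$, then $t_e$ and $t_f$ agree to second order at $0$, so the last term is $o(s^2)$. Those assumptions therefore exclude every tree with $C^3$ root paths that branches away from its root.

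For the quantitative results we set $h=\min(\sigma_x,\sigma_t)$, write $\kappa=|t'|$ for the curvature, and use the following conditions.

**Assumption 1.** The tree is $C^3$, $h\le1$, and at least one of the following holds:

- (i) $\sigma_x\le M\sigma_t$ for a fixed $M\ge1$;
- (ii) $\kappa$ vanishes nowhere and each $t_e$ is injective.

When $\kappa$ vanishes nowhere, injectivity can always be arranged by inserting finitely many nodes.

**Assumption 2.** The curve observed for $p$ is $\tilde\gamma_p=\gamma_p+\xi_p$, where $\gamma_p$ is parameterized by arc length, $\xi_p$ is Lipschitz and, for some $0\le\eta\le1/2$,

$$|\xi_p|\le\eta\,\sigma_x,\qquad|\xi_p'|\le\eta\min(1,\sigma_t)\quad\text{almost everywhere}.$$

The perturbations of different curves may be unrelated, so the observed curves need not overlap. We write $\tilde\Delta(p,q)=\|\mu_{\tilde\gamma_p}-\mu_{\tilde\gamma_q}\|^2$. Under these assumptions, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the embedded tree and on $M$.

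### 3.2 The range of bandwidths

Given a sequence of bandwidths $(\sigma_x,\sigma_t)\in(0,\infty)^2$, we call $\Delta$ *asymptotically additive* on $T$ if (1) holds along the sequence for all distinct nodes $i,j$.

**Theorem 1.** *Let $0\le\alpha\le1$. For any sequence of bandwidths, the following are equivalent:*

- *(a) $\Delta$ is asymptotically additive on every $C^{1,\alpha}$ tree in $\mathbb R^d$;*
- *(b) $\sigma_x\to0$ and $\sigma_x^\alpha=O(\sigma_t)$.*

*For $\alpha=1$, they are also equivalent to asymptotic additivity on every tree whose root paths are $C^\infty$.*

Thus, for smooth trees, one half of the condition $\sigma_x\asymp\sigma_t$ is superfluous and the other half is necessary. In particular, $\sigma_t$ need not tend to $0$. The theorem rests on two lemmas.

**Lemma 1.** *For distinct edges, $\langle\mu_e,\mu_f\rangle=o(\sigma_x)$ as $\sigma_x\to0$, uniformly in $\sigma_t$. If $T$ is $C^{1,\alpha}$ and (b) holds, then $\liminf\|\mu_e\|^2/\sigma_x>0$ for every edge $e$.*

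*Proof.* See Appendix A. ∎

**Lemma 2.** *Suppose that $\sigma_x\to0$ and $\sigma_t/\sigma_x^\alpha\to0$. There is a planar tree with three edges and two leaves $j,k$ such that $\liminf\Delta_{jk}/S_{jk}=0$. Its root paths are $C^{1,\alpha}$, and they are $C^\infty$ if $\alpha=1$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* By (3) and Lemma 1, (b) implies (a).

If $\sigma_x\not\to0$, take a straight path made of two unit edges. Along a subsequence, their inner product is bounded below, while their norms are at most $1$. So (1) fails. If $\sigma_x\to0$ but $\sigma_x^\alpha\neq O(\sigma_t)$, apply Lemma 2 to a subsequence. For $\alpha=1$, both counterexamples have $C^\infty$ root paths. ∎

### 3.3 The tree metric and the error

The sum $S_{ij}$ is not a suitable reference when cells are densely sampled. Indeed $\|\mu_e\|^2\le L_e^2$, so at fixed bandwidths $S_{ij}$ tends to $0$ as the edges are subdivided. We use instead the additive metric

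$$D(p,q)=\sqrt\pi\int_{[p,q]}\Big(\frac1{\sigma_x^2}+\frac{\kappa^2}{\sigma_t^2}\Big)^{-1/2}d\ell=\sqrt\pi\int_{[p,q]}\frac{d\ell}{|\Gamma'|}.$$

The error is governed by the length over which the kernel confuses different edges:

$$\rho_{ef}=\int_0^{L_e}\max_u g\big(\Gamma_e(s)-\Gamma_f(u)\big)\,ds,\qquad R=h+\sum_{e\neq f}\rho_{ef}.$$

The integrand is at most $\exp(-\operatorname{dist}(x_e(s),f)^2/\sigma_x^2)$. By dominated convergence, $R\to0$ as $\sigma_x\to0$, uniformly in $\sigma_t$.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\sup_{p,q\in T}|\tilde\Delta(p,q)-D(p,q)|\le Ch\,(R+\eta^2).\tag{5}$$

*Conversely, under Assumption 1, every additive function $D'$ on pairs of points of $T$ satisfies*

$$\sup_{p,q\in T}|\Delta(p,q)-D'(p,q)|\ge c\,hR.\tag{6}$$

Assumption 1 enters through the following bounds on $F_e=h\Gamma_e$, in which $m>0$ does not depend on the bandwidths:

$$|F_e(s)-F_e(u)|\ge m|s-u|,\qquad |F_e'|+|F_e''|\le C,\qquad|F_e(s)-F_f(u)|\le C.\tag{7}$$

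The upper bounds hold because $h/\sigma_x\le1$ and $h/\sigma_t\le1$. For the lower bound in case (i), apply (2) to $x_e$ and use $h/\sigma_x\ge1/M$. In case (ii), apply (2) to both $x_e$ and $t_e$, and note that one of the two ratios equals $1$.

In particular $m\le|F_e'|\le C$, so $D\asymp h\ell$. The relative error in (5) is therefore $O((R+\eta^2)/\ell(p,q))$.

The theorem follows from three lemmas, all stated under Assumption 1. For a subarc $J$ of an edge $e$, identified with its parameter interval, put

$$U_J(z)=\int_Jg(z-\Gamma_e(u))\,du.$$

**Lemma 3.** *We have $U_J+|\nabla U_J|+|\nabla^2U_J|\le Ch$ on $\mathbb R^{2d}$, and*

$$\int_0^{L_e}\Big(\Big|U_J(\Gamma_e(s))-\frac{\sqrt\pi\,\mathbf 1_J(s)}{|\Gamma_e'(s)|}\Big|+\big|(\nabla U_J)(\Gamma_e(s))\big|\Big)ds\le Ch^2.\tag{8}$$

**Lemma 4.** *For distinct edges, $\;ch\rho_{ef}-Ch^2\le\langle\mu_e,\mu_f\rangle\le Ch\rho_{ef}+Ch^2$.*

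**Lemma 5.** *Let $J,J'$ be subarcs of edges, and let $\tilde J$ be a perturbation of $J$ obeying the bounds of Assumption 2. Then*

$$\|\mu_{\tilde J}-\mu_J\|^2\le Ch\eta^2,\qquad|\langle\mu_{\tilde J}-\mu_J,\mu_{J'}\rangle|\le Ch(R+\eta^2).$$

*Proofs.* See Appendix A. ∎

*Proof of Theorem 2.* We have $\|\mu_J\|^2=\int_JU_J(\Gamma_e)\,ds$. By (8), the first sum in (3) is therefore $D(p,q)+O(h^2)$. By positivity and Lemma 4, the second sum is $O(hR)$. This proves (5) without noise.

Next put $\nu_p=\mu_{\tilde\gamma_p}-\mu_{\gamma_p}$. Then

$$\tilde\Delta(p,q)-\Delta(p,q)=2\langle\nu_p-\nu_q,\mu_{\gamma_p}-\mu_{\gamma_q}\rangle+\|\nu_p-\nu_q\|^2.$$

Each root path consists of at most one subarc of each edge. Lemma 5 thus shows that the right-hand side is $O(h(R+\eta^2))$, which gives (5).

Let $E$ be the left-hand side of (6). Since $|F_e'|\le C$, the kernel is bounded below on pairs of points of $e$ within arc length $h$ of its midpoint. Applying (4) to the two halves of $e$ gives $E\ge ch^2$. Applying (4) to two distinct edges, together with Lemma 4, gives $h\rho_{ef}\le C(E+h^2)\le CE$. Summing these inequalities proves (6). ∎

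Since $D$ is a tree metric, $\tilde\Delta$ satisfies the triangle inequality and the four-point condition up to $O(h(R+\eta^2))$, regardless of the number of cells. We also obtain exact recovery.

**Corollary 1.** *Let $P\subset T$ be a finite set containing the root and all branch nodes. Let $T_P$ be the tree joining each non-root point of $P$ to its closest strict ancestor in $P$. Under Assumptions 1 and 2, there is $C_0$, depending only on $T$ and $M$, with the following property. If every edge of $T_P$ has length at least $C_0(R+\eta^2)$, then $T_P$ is the unique minimum spanning tree of $(P,\tilde\Delta)$. If $\eta=0$, the length condition is needed only for the edges joining a branch node to its children.*

*Proof.* By the cycle criterion for minimum spanning trees, it suffices to show that $\tilde\Delta(p,q)>\tilde\Delta(p',q')$ whenever $p,q$ are not adjacent in $T_P$ and $(p',q')$ is an edge on the path between them. If that path contains another edge of length at least $C_0(R+\eta^2)$, this follows from (5) and $D\ge ch\ell$, for $C_0$ large. This proves the first claim.

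Now let $\eta=0$. If neither of $p,q$ is an ancestor of the other, the path contains two edges leaving a branch node, and the same argument applies. Otherwise the inequality follows from positivity of the kernel. ∎

### 3.4 Trees with curved edges

We say that $T$ *repeats directions* if, for some distinct edges $e,f$, the set $\{s:t_e(s)\in t_f([0,L_f])\}$ has positive measure.

**Theorem 3.** *Let $T$ be a $C^3$ tree with at least two edges and nowhere vanishing curvature. Consider any sequence of bandwidths.*

- *If $T$ repeats directions, $\Delta$ is asymptotically additive on $T$ if and only if $\sigma_x\to0$.*
- *Otherwise, $\Delta$ is asymptotically additive on $T$ if and only if $\min(\sigma_x,\sigma_t)\to0$.*

*Proof.* If $h\not\to0$, the kernel is bounded below on $T$ along a subsequence. By (3), the equivalence (1) then fails for a path of two edges. We may thus assume $h\to0$.

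Cut the edges into finitely many pieces on which the tangent is injective. The subdivided tree satisfies Assumption 1(ii). For each original edge, Lemma 3 gives $\|\mu_e\|^2\asymp h$. By (3), and by (4) with $D'=S$, asymptotic additivity is then equivalent to $\langle\mu_e,\mu_f\rangle=o(h)$ for all distinct original edges. By Lemma 4, this holds if and only if $\rho_{e'f'}\to0$ for all pieces $e',f'$ of distinct original edges.

This last condition holds when $\sigma_x\to0$. If $T$ repeats directions, some such pair satisfies $\rho_{e'f'}\ge c\exp(-\operatorname{diam}(T)^2/\sigma_x^2)$, so $\sigma_x\to0$ is also necessary.

If $T$ does not repeat directions, dominated convergence gives

$$\rho_{e'f'}\le\int_0^{L_e}\exp\big(-\operatorname{dist}(t_e(s),t_f([0,L_f]))^2/\sigma_t^2\big)\,ds\longrightarrow0\qquad(\sigma_t\to0).$$

So $\rho_{e'f'}$ is small as soon as either bandwidth is small, uniformly in the other. ∎

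## 4 Examples

### 4.1 Branches with a finite order of contact

Suppose that Assumption 1(i) holds, that $\sigma_x\le1$, that the root paths are $C^1$, and that $T$ branches. Suppose also that each pair of sibling edges satisfies $t_e(s)-t_f(s)=s^av+o(s^a)$ for some $a\ge1$ and $v\ne0$. Then, with $a$ the largest of these exponents,

$$R\asymp\lambda_a:=\min\big(\sigma_x^{1/(a+1)},\ \sigma_t^{1/a}\big).\tag{9}$$

To prove this, note first that $\lambda_a\ge c\sigma_x\ge ch$ and that $\lambda_a$ is nondecreasing in $a$. Disjoint edges have $\rho_{ef}=O(e^{-c/\sigma_x^2})$. Consecutive edges form a single arc, so (2) gives $\rho_{ef}=O(\sigma_x)$.

Now consider two siblings with exponent $a$. The identity $(t_e-t_f)\cdot(t_e+t_f)=0$ shows that $v\perp t_e(0)$. As $s,u\to0$,

$$x_e(s)-x_f(u)=\frac{s^{a+1}}{a+1}\big(v+o(1)\big)+(s-u)\big(t_e(0)+o(1)\big).$$

Hence, for $s,u$ below a fixed small $s_0$,

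$$|x_e(s)-x_f(u)|\ge c(s^{a+1}+|s-u|),\qquad s^a\le C|t_e(s)-t_f(u)|+C|s-u|.$$

Since $\sigma_x\le M\sigma_t$, it follows that

$$\min_{u\le s_0}|\Gamma_e(s)-\Gamma_f(u)|\asymp s^{a+1}/\sigma_x+s^a/\sigma_t,$$

where the upper bound comes from $u=s$. The right-hand side is at most $2$ for $s\le\lambda_a$ and at least $s/\lambda_a$ for $s\ge\lambda_a$. Pairs with $\max(s,u)\ge s_0$ contribute $O(e^{-c/\sigma_x^2})$. Thus $\rho_{ef}\asymp\lambda_a$, which proves (9).

Taking $\sigma_t=\sigma_x$ instead of $\sigma_t=1$ therefore improves $R$ from $\sigma_x^{1/(a+1)}$ to $\sigma_x^{1/a}$. If $|\xi_p|,|\xi_p'|\le\varepsilon$ with $\varepsilon$ small, the choice $\sigma_x=\sigma_t=\varepsilon^{2a/(2a+1)}$ gives

$$\sup_{p,q}\Big|\frac{\tilde\Delta(p,q)}{\sqrt\pi\,\sigma_x}-\int_{[p,q]}\frac{d\ell}{\sqrt{1+\kappa^2}}\Big|\le C\varepsilon^{2/(2a+1)}.$$

### 4.2 Circular edges

Let the edges be circular arcs in pairwise non-parallel planes. Their tangents lie on distinct great circles, so $T$ does not repeat directions. By Theorem 3, (1) holds as $\sigma_t\to0$, even if $\sigma_x$ stays fixed or tends to infinity.

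### 4.3 Translated curves

The following variant of the computation for parallel lines in [12] shows that the noise term in (5) is optimal. Let $T$ lie in a hyperplane, and let $p$ and $q$ be the terminal node and the midpoint of an edge. Translate $\gamma_p$ by $\eta\sigma_x$ along the normal and leave $\gamma_q$ unchanged. Then

$$\tilde\Delta(p,q)-\Delta(p,q)=2(1-e^{-\eta^2})\langle\mu_{\gamma_p},\mu_{\gamma_q}\rangle\ge ch\eta^2.$$

Both the translated and the original curves satisfy Assumption 2. Together with (6), this shows that the worst-case error for such a tree has exact order $h(R+\eta^2)$.

## 5 Conclusion

We have determined the bandwidths for which the squared varifold distance is asymptotically additive on all trees of class $C^{1,\alpha}$ or $C^\infty$. We have also identified the tree metric it approximates and the exact order of the error. Two questions about the full pipeline of [1] are not addressed here: when the integral curves of an estimated velocity field satisfy Assumption 2, and how family-joining [5] behaves under the error bound (5).

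## Appendix A. Proofs

*Proof of Lemma 1.* Fix $z=x_e(s)$, and let $x_f(u_0)$ be a nearest point of $f$. By (2),

$$|z-x_f(u)|^2\ge\tfrac12\operatorname{dist}(z,f)^2+\tfrac{m^2}8(u-u_0)^2.$$

Bounding the angular factor by $1$ and integrating in $u$, we get

$$\langle\mu_e,\mu_f\rangle\le C\sigma_x\int_0^{L_e}e^{-\operatorname{dist}(x_e(s),f)^2/(2\sigma_x^2)}\,ds.$$

The distance vanishes for at most one $s$, so the integral tends to $0$.

For the second claim, we restrict to a strip around the diagonal, as in [1]. If $|s-u|\le\sigma_x$, then $|x_e(s)-x_e(u)|\le\sigma_x$ and $|t_e(s)-t_e(u)|=O(\sigma_x^\alpha)=O(\sigma_t)$. The kernel is thus bounded below on this strip, whose area is at least $L_e\sigma_x$ once $\sigma_x\le L_e$. ∎

*Proof of Lemma 2.* We build two mirror-image branches whose varifold norms concentrate on an initial part where the kernel cannot tell them apart.

**Step 1. The angle function.** Let $s_n=2^{-n}$ for $n\ge1$. We inductively select terms $(\sigma_{x,n},\sigma_{t,n})$ of the sequence, of increasing rank, and Lipschitz functions $\theta_n$ on $[-1,1]$. Write

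$$h_n=\min(\sigma_{x,n},\sigma_{t,n}),\qquad b_n=2^{-n}\min(1,h_1,\dots,h_{n-1}),\qquad\Theta_n=\theta_1+\dots+\theta_n.$$

Note that $b_n$ and $\Theta_{n-1}$ are fixed before the $n$-th term is selected. We require three properties.

- (P1) $0\le\theta_n\le b_n$, with $\theta_n=0$ on $[-1,s_n]$ and $\theta_n>0$ just to the right of $s_n$.
- (P2) $\sigma_{x,n}\le s_n^2$.
- (P3) If $s,u\in[s_n+s_n^2,1]$ lie in a common interval $I_l=s_n+\sigma_{x,n}[l,l+1]$, $l=0,1,\dots$, then
$$|\Theta_n(s)-\Theta_n(u)|\ge\frac{\sigma_{t,n}}{\sigma_{x,n}s_n^2}|s-u|.$$

If $\alpha=1$, let $\psi(u)=e^{-1/u}$ for $u>0$ and $\psi(u)=0$ otherwise. Put $\theta_n(s)=b_n\psi(s-s_n)$. All the $\theta_k$ are nondecreasing, and $\theta_n'$ has a positive minimum on $[s_n+s_n^2,1]$. Since $\sigma_x\to0$ and $\sigma_t/\sigma_x\to0$, any sufficiently late term satisfies (P2) and (P3). The series $\sum\theta_n$ converges with all its derivatives.

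If $\alpha<1$, let $\psi(u)=\operatorname{dist}(u,2\mathbb Z)$ for $u>0$ and $\psi(u)=0$ otherwise. Put

$$\theta_n(s)=b_n\sigma_{x,n}^\alpha\,\psi\big((s-s_n)/\sigma_{x,n}\big).$$

This function is affine on each $I_l$, with slope $\pm b_n\sigma_{x,n}^{\alpha-1}$. Any sufficiently late term satisfies (P2) as well as

$$\operatorname{Lip}(\Theta_{n-1})\le\tfrac12b_n\sigma_{x,n}^{\alpha-1},\qquad\sigma_{t,n}\le\tfrac12b_ns_n^2\sigma_{x,n}^\alpha,$$

and these two inequalities imply (P3). Since $|\psi(u)-\psi(v)|\le\min(1,|u-v|)$, the $\alpha$-Hölder seminorm of $\theta_n$ is at most $b_n$. So $\sum\theta_n$ converges uniformly to a continuous, $\alpha$-Hölder function.

In both cases, $\theta=\sum\theta_n$ takes values in $[0,1]$ and satisfies

$$0\le\theta-\Theta_n\le s_nh_n\ \text{ on }[-1,1],\qquad\Theta_n=0\ \text{ on }[-1,s_n].\tag{10}$$

**Step 2. The tree.** Define $x^\pm(s)=\int_0^s(\cos\theta,\pm\sin\theta)$ for $s\in[-1,1]$. The two curves share a straight edge for $s\le0$. Their first coordinate increases at speed at least $1/2$, and $y(s)=\int_0^s\sin\theta$ is positive for $s>0$ by (P1). They are therefore the root paths of an embedded tree with the required regularity. Its leaves are $j=x^+(1)$ and $k=x^-(1)$.

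Now fix $n$ and drop it from the notation for the bandwidths. Split the varifolds of the two branches as $\mu^\pm=\mu_1^\pm+\mu_2^\pm+\mu_3^\pm$, according to the intervals $[0,s_n]$, $[s_n,s_n+s_n^2]$ and $[s_n+s_n^2,1]$. The constants below are absolute.

**Step 3. The initial parts.** On $[0,s_n]$, both $\theta$ and $y$ lie in $[0,s_nh_n]$ by (10). On this part of a single branch, the kernel is thus at least $e^{-2}$ when $|s-u|\le\sigma_x$. Hence

$$\|\mu^+\|^2\ge\|\mu_1^+\|^2\ge e^{-2}\sigma_xs_n.$$

Reflecting one of the two points multiplies the kernel by

$$\exp\Big(-\frac{4y(s)y(u)}{\sigma_x^2}-\frac{4\sin\theta(s)\sin\theta(u)}{\sigma_t^2}\Big)\ge1-8s_n^2.$$

It follows that $\|\mu_1^+-\mu_1^-\|^2\le16s_n^2\|\mu_1^+\|^2$.

**Step 4. The remaining parts.** On a single branch, the spatial factor is at most $e^{-(s-u)^2/(4\sigma_x^2)}$. This gives $\|\mu_2^\pm\|^2\le C\sigma_xs_n^2$.

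Moreover, $|t(s)-t(u)|\ge\frac12|\theta(s)-\theta(u)|$, and (10) yields

$$|\theta(s)-\theta(u)|^2\ge\tfrac12|\Theta_n(s)-\Theta_n(u)|^2-\sigma_t^2.$$

So the angular factor is at most $C\exp(-|\Theta_n(s)-\Theta_n(u)|^2/(8\sigma_t^2))$. Fix $s$. By (P3) and the nearest-point argument in (2), the integral of this expression over $u\in I_l\cap[s_n+s_n^2,1]$ is at most $C\sigma_xs_n^2$. The suprema of the spatial factor over the intervals $I_l$ have sum at most $C$. Thus $\|\mu_3^\pm\|^2\le C\sigma_xs_n^2$.

Steps 3 and 4 give $\Delta_{jk}=\|\mu^+-\mu^-\|^2\le Cs_n\|\mu^+\|^2$, whereas $S_{jk}=2\|\mu^+\|^2$. ∎

*Proof of Lemma 3.* We drop the index $e$. The function $g$ and its first two derivatives are bounded by $Ce^{-|z|^2/2}$. By (7) and (2), for each $z$ there is $u_0$ with $|z-\Gamma(u)|\ge m|u-u_0|/(2h)$ for all $u$. Integrating gives the first claim.

For (8), let $G$ be $g$ or one of its first partial derivatives. If $|z|,|z'|\ge\tau\ge0$, then

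$$|G(z)-G(z')|\le C|z-z'|\,e^{-\tau^2/4}.$$

This follows from the mean value inequality when $|z-z'|\le1$, and from the decay of $G$ otherwise.

Put $v=(s-u)/h$. By (7), the vectors $\Gamma(s)-\Gamma(u)$ and $vF'(s)$ both have norm at least $m|v|$, and they differ by at most $Chv^2$. Therefore, uniformly in $s$,

$$\int_JG(\Gamma(s)-\Gamma(u))\,du=\int_JG(vF'(s))\,du+O(h^2).$$

The integral on the right differs from $\mathbf 1_J(s)\,h\int_{\mathbb R}G(vF'(s))\,dv$ by a Gaussian tail of size at most

$$Ch\exp\big(-c\operatorname{dist}(s,\partial J)^2/h^2\big),$$

whose integral in $s$ is $O(h^2)$. Finally, $\int_{\mathbb R}G(vF'(s))\,dv$ equals $\sqrt\pi/|F'(s)|$ for $G=g$. It vanishes for the partial derivatives, which are odd. ∎

*Proof of Lemma 4.* Fix $s$. Let $\phi(u)=|F_f(u)-F_e(s)|^2$, and let $u_0$ minimize $\phi$ on $[0,L_f]$. The kernel is $e^{-\phi(u)/h^2}$, and the integrand of $\rho_{ef}$ is $e^{-\phi(u_0)/h^2}$. From

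$$\phi''=2|F_f'|^2+2(F_f-F_e(s))\cdot F_f''$$

and (7), we obtain $2m^2-C\sqrt\phi\le\phi''\le C$.

We begin with the upper bound. If $\phi(u)\le\varepsilon_0^2$, then $m|u-u_0|\le2\varepsilon_0$, so $\sqrt\phi\le C\varepsilon_0$ between $u_0$ and $u$. Fix $\varepsilon_0$, depending only on the constants in (7), so small that $\phi''\ge m^2$ there. Minimality gives $\phi'(u_0)(u-u_0)\ge0$. Every $u$ therefore satisfies

$$\phi(u)>\varepsilon_0^2\qquad\text{or}\qquad\phi(u)\ge\phi(u_0)+\tfrac{m^2}2(u-u_0)^2.$$

Consequently,

$$\int_0^{L_f} e^{-\phi/h^2}du\le Che^{-\phi(u_0)/h^2}+L_fe^{-\varepsilon_0^2/h^2}.$$

Integrating in $s$ proves the upper bound.

For the lower bound, suppose first that $u_0$ is an interior point. Then $\phi(u)\le\phi(u_0)+C(u-u_0)^2$, and so

$$\int_0^{L_f} e^{-\phi/h^2}du\ge che^{-\phi(u_0)/h^2}.$$

The values of $s$ for which the minimum is attained at an endpoint contribute at most $U_e(\Gamma_f(0))+U_e(\Gamma_f(L_f))$ to $\rho_{ef}$. This is at most $Ch$ by Lemma 3. Integrating over the other values of $s$ gives $\langle\mu_e,\mu_f\rangle\ge ch(\rho_{ef}-Ch)$. ∎

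*Proof of Lemma 5.* Let $J\subset e$ and $J'\subset f$, and drop the index $e$ from $x,t,\Gamma,F$. The perturbed curve has speed $w=|t+\xi'|$ and unit tangent $\tilde t$, with $|w-1|\le|\xi'|\le\eta$ and $|\tilde t-t|\le2|\xi'|$. Its lift is therefore $\Gamma+\zeta$, where $|\zeta|\le3\eta\le3/2$.

For the first estimate, write

$$\mu_{\tilde J}-\mu_J=\int_J(w-1)\,\delta_{(x+\xi,\tilde t)}\,ds+\int_J\big(\delta_{(x+\xi,\tilde t)}-\delta_{(x,t)}\big)\,ds.$$

The squared norm of each term is a double integral over $J\times J$. With $z=\Gamma(s)-\Gamma(u)$, the first integrand is bounded by $\eta^2g(z+\zeta(s)-\zeta(u))$. The second is the mixed difference

$$g(z+\zeta(s)-\zeta(u))-g(z+\zeta(s))-g(z-\zeta(u))+g(z),$$

which is bounded by $9\eta^2\sup_{|z'-z|\le3}|\nabla^2g(z')|$. By (7), both integrands are at most $C\eta^2e^{-c(s-u)^2/h^2}$. This proves the first estimate.

For the second estimate, put $U=U_{J'}$. We must bound

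$$Q=\langle\mu_{\tilde J}-\mu_J,\mu_{J'}\rangle=\int_J\big(w\,U(\Gamma+\zeta)-U(\Gamma)\big)\,ds.$$

Suppose that $e\ne f$. As in Glaeser's inequality, we combine positivity of $U$ with the Hessian bound of Lemma 3:

$$0\le U(\Gamma+\zeta)\le U(\Gamma+\zeta)+U(\Gamma-\zeta)\le2U(\Gamma)+Ch\eta^2.$$

Thus $|Q|\le C\langle\mu_e,\mu_f\rangle+Ch\eta^2$, and Lemma 4 gives the result.

Suppose that $e=f$. Taylor's formula gives

$$w\,U(\Gamma+\zeta)-U(\Gamma)=(w-1)U(\Gamma)+w\,\nabla U(\Gamma)\cdot\zeta+O(h\eta^2).$$

By (8),

$$Q=\sqrt\pi\,h\int_{J\cap J'}\frac{w-1}{|F'|}\,ds+O(h^2+h\eta^2).$$

If $h=\sigma_t$, then $|w-1|\le h$, and the integral is $O(h)$. If $h=\sigma_x$, write $w-1=t\cdot\xi'+O(\eta^2)$ and integrate by parts on the interval $J\cap J'$. Here $|\xi|\le h$, and $t/|F'|$ has bounded $C^1$ norm by (7), so the integral is $O(h+\eta^2)$. In both cases $|Q|\le Ch(h+\eta^2)\le Ch(R+\eta^2)$. ∎
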